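# HOW THE ORDER OF HYPERBOLIC TRANSFORMATIONS DETERMINES THEIR STABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** A product of orthogonal and hyperbolic transformations is normally applied to a vector one factor at a time. We ask how the stability of this computation depends on its pattern, that is, on which components the factors touch and in what order. We attach to each pattern an integer $\nu$, its depth, found by peeling the cycles of a directed graph. If each factor has norm at most $\mu$ and is applied stably, the mixed backward–forward error is $O(u\mu^{2\nu})$, where $u$ is the unit roundoff. For every pattern with $\nu\ge1$, and all large $\mu$ and small $u$, an error of order $\min(1,u\mu^{2\nu})$ is attained in binary arithmetic even when every step is correctly rounded. The constants depend only on the pattern. A pattern is therefore stable for all choices of the factors if and only if its graph is acyclic. We deduce that every fill-free order of plane rotations for hyperbolic QR factorization that cannot break down in exact arithmetic gives a backward stable triangular factor whenever the computation completes. We also show that, for signature $(p,q)$ with $p,q\to\infty$, a pattern of $N\sim\alpha\sqrt{pq}$ hyperbolic rotations in random planes is stable with limiting probability $\cos\alpha$ if $\alpha<\pi/2$, and $0$ otherwise.

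**Key words.** hyperbolic rotation, hyperbolic QR factorization, exchange operator, mixed stability, rounding error analysis, parallel ordering, network flow

**AMS subject classifications.** 65F25, 65G50, 05C21

## 1. Introduction

Hyperbolic QR factorization, Cholesky downdating, and fast algorithms for structured matrices rest on computations of the form

$$y=Qx,\qquad Q=Q_N\cdots Q_2Q_1,\tag{1.1}$$

in which every factor is $J$-orthogonal:

$$Q_k^TJQ_k=J,\qquad J=\operatorname{diag}(I_p,-I_q),\qquad p+q=m.$$

The factors are applied one at a time, and $Q_k$ differs from the identity only in the rows and columns indexed by a set $\mathcal I_k$ with at least two elements. We call $(\mathcal I_1,\dots,\mathcal I_N)$ the *pattern* of the product. The indices $1\colon p$ are *positive* and the others *negative*. Step $k$ is *hyperbolic* if $\mathcal I_k$ contains indices of both signs; otherwise $Q_k$ is orthogonal.

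We measure the quality of a computed $\widehat y$ by the mixed backward–forward error

$$\eta=\min\left\{\frac{\|(\Delta x,\Delta y)\|}{\|(x,\widehat y)\|}:\ \widehat y+\Delta y=Q(x+\Delta x)\right\}\le1,\tag{1.2}$$

where all norms are 2-norms. A pattern is *stable* if $\eta=O(u)$ for all $x$ and all factors with that pattern, however large, whenever the individual steps are stable in this sense.

Not every pattern is stable. Consider the hyperbolic rotation

$$H=\begin{bmatrix}c&-s\\-s&c\end{bmatrix},\qquad c=2^{27}+2^{-29},\quad s=2^{27}-2^{-29}.$$

Apply $H$ and then $H^{-1}$ to $x=(1,0)$, forming each product exactly and rounding it to IEEE double precision. Although $Q=I$, the result is $(1/2,-1/2)$.

Earlier analyses treat particular algorithms. Bojanczyk, Brent, Van Dooren, and de Hoog [3] showed that a Cholesky downdate is stable when its rotations are applied in mixed form. Stewart [12] obtained relational stability for sequences of updates and downdates. Stewart and Stewart [13] analyzed triangularization by hyperbolic Householder transformations, and Chandrasekaran and Sayed [5] the generalized Schur algorithm. The closest work is that of Bojanczyk, Higham, and Patel [4, sect. 4.1], who isolated a condition on the pattern itself. They obtained a mixed error bound for *nonoverlapping* transformations, those for which no positive index is used twice, and explained why their argument does not extend to arbitrary products.

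Here we ask exactly which patterns are stable, and how unstable each of the others is. To our knowledge neither question has been considered. Both are answered by one integer $\nu$, the *depth* of the pattern. If the steps are stable and $\|Q_k\|\le\mu$, then $\eta=O(u\mu^{2\nu})$. For every pattern with $\nu\ge1$, and for $\mu$ large and $u$ small, the worst case really is of order

$$\min(1,\,u\mu^{2\nu}),\tag{1.3}$$

with constants depending only on the pattern. The stable patterns are those with $\nu=0$.

The effect of ordering can be dramatic. For $p=q$, a sweep through all $p^2$ hyperbolic planes has depth $0$ when taken row by row, and depth $\lfloor p/2\rfloor$ in the natural parallel order. By comparison, applying the rotations directly instead of in mixed form costs at most one further power of $\mu$.

The depth is defined in section 2, and the upper and lower bounds are proved in section 3. In section 4 we show that every fill-free rotation order for hyperbolic QR factorization that is guaranteed to exist has depth $0$. Section 5 determines the limiting probability that a random pattern is stable.

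## 2. Patterns and their depth

Write $x_+$ and $x_-$ for the parts of $x$ with positive and negative indices. For a $J$-orthogonal $Q$, the exchange operator produces an orthogonal matrix $G=\operatorname{exc}(Q)$ such that

$$y=Qx\iff b=Ga,\qquad a=\begin{bmatrix}y_+\\x_-\end{bmatrix},\quad b=\begin{bmatrix}x_+\\y_-\end{bmatrix};\tag{2.1}$$

see [4, sect. 4], [9], [13]. If only positive indices are present then $G=Q^T$, and if only negative ones then $G=Q$. Note also that $\|Q^{-1}\|=\|JQ^TJ\|=\|Q\|$.

Form $a$ and $b$ from $x$ and $\widehat y$. The distance from $(a,b)$ to the graph of $G$ is $\|b-Ga\|/\sqrt2$, and $x^TJx-\widehat y^TJ\widehat y=\|b\|^2-\|a\|^2$. Hence

$$\eta=\frac{\|b-Ga\|}{\sqrt2\,\|(a,b)\|}\ \ge\ \frac{|x^TJx-\widehat y^TJ\widehat y|}{2\|(x,\widehat y)\|^2}.\tag{2.2}$$

### 2.1. The graph of a pattern

Draw each index as a wire running through time, and each step $k$ as a vertex on the wires in $\mathcal I_k$. Unused indices play no part and are ignored. The vertices cut the wires into *edges*. The first and last edges of a wire are *external*, and the others join consecutive vertices on it. Each edge at a vertex lies on one of its two *sides*, before it or after it.

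Direct the negative edges forward in time and the positive edges backward, and call the resulting directed multigraph $\Gamma$. This reversal is the passage from a transfer to a scattering description, familiar in circuit theory [11]. The cycles of $\Gamma$ are analogous to the delay-free loops of digital filters [6].

During the computation each edge $e$ holds one number $z_e$. Let $\xi_k$ and $\zeta_k$ be the vectors held before and after vertex $k$. Let $a_k$ and $b_k$ be those held on the edges entering and leaving it. By (2.1), an exact step satisfies $b_k=G_ka_k$, where $G_k=\operatorname{exc}(Q_k(\mathcal I_k,\mathcal I_k))$. The external edges entering $\Gamma$ hold $a$, and those leaving it hold $b$. In exact arithmetic, then, *the squares $z_e^2$ form a flow that is conserved at every vertex.*

A *cycle* means a directed cycle without repeated vertices. It *turns* at a vertex if its two edges there lie on the same side. These edges then have opposite signs, so the step is hyperbolic. Every cycle turns at its earliest vertex.

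Given a family $\mathcal C$ of cycles, call a vertex *exposed* if it lies on a cycle of $\mathcal C$ and one of its sides contains no edge of any cycle of $\mathcal C$. Define

$$\mathcal C_1=\{\text{all cycles}\},\qquad \mathcal C_{t+1}=\{C\in\mathcal C_t:\ C\text{ contains no vertex exposed in }\mathcal C_t\}.$$

The **depth** $\nu$ is the number of nonempty families $\mathcal C_t$. The earliest and latest vertices used by a family are exposed, so $\nu\le N/2$. Clearly $\nu=0$ if and only if $\Gamma$ is acyclic.

There is no need to list the cycles in order to find $\nu$. The family $\mathcal C_{t+1}$ consists of all cycles that survive deletion of the vertices exposed so far, so one computation of strongly connected components per round suffices.

The *level* $\ell(C)$ of a cycle is the largest $t$ with $C\in\mathcal C_t$. The level $h(e)$ of an edge, or $h(k)$ of a vertex, is the largest level of a cycle through it, or $0$ if there is none. We will need the following fact:

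$$\text{the highest edge levels on the two sides of a vertex differ by at most }1.\tag{2.3}$$

Indeed, if they were $t$ and at most $t-2$, the vertex would be exposed in $\mathcal C_{t-1}$ and could not lie on a cycle of $\mathcal C_t$.

### 2.2. Examples

A nonoverlapping pattern has no positive edge joining two vertices, so it is acyclic. Interleaved Cholesky updates and downdates, as in [12], overlap heavily but are also acyclic. There the edges on the rows of the triangular factor lead to earlier sweeps, while the remaining edges stay within one sweep and all point the same way. At the other extreme, $N$ hyperbolic rotations in one plane have depth $\lfloor N/2\rfloor$, since each round exposes only the first and last that remain.

Let $[i,j]$ denote a rotation in the plane $(i,p+j)$, and consider sweeps through all $pq$ of these planes. In row-by-row order the edges from $[i,j]$ lead to $[i+1,j]$ and $[i,j-1]$, so $\nu=0$.

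Now let $p=q$ and use $p$ parallel stages, with stage $t$ containing the $[i,j]$ for which $j-i\equiv t\pmod p$. Among the edges between two consecutive stages, each vertex of those stages has one entering and one leaving. These edges therefore split into cycles. Each round of peeling exposes exactly the first and last remaining stages, and $\nu=\lfloor p/2\rfloor$.

The row-by-row sweep can be run in $p+q-1$ stages by placing $[i,j]$ in stage $i+j-1$. No acyclic sweep is faster.

**Proposition 2.1.** *If an acyclic pattern contains each of the $pq$ rotations $[i,j]$ once, and is performed in stages consisting of disjoint planes, then there are at least $p+q-1$ stages.*

*Proof.* Record the stage of $[i,j]$ in a $p\times q$ array. The largest entry of any subarray is unique. For if $[i,j]$ and $[i',j']$ both attained it, then $[i,j']$ and $[i',j]$ would be strictly earlier, giving the closed directed walk

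$$[i,j']\to[i',j']\to[i',j]\to[i,j]\to[i,j'].$$

Deleting the row or column of the largest entry shows, by induction, that an $r\times s$ subarray has an entry of at least $r+s-1$. ∎

### 2.3. Growth of a flow

The depth controls how much flow can circulate inside $\Gamma$. For nonnegative edge weights, let $\mathrm{in}_k$ and $\mathrm{out}_k$ be the total weights entering and leaving vertex $k$.

**Lemma 2.2.** *Suppose that, at each vertex lying on a cycle, the total weight on either side is at most $\lambda$ times that on the other. Let $S$ be the weight of the external edges entering $\Gamma$ plus $\sum_k\max(\mathrm{out}_k-\mathrm{in}_k,0)$. Then*

$$\max(\mathrm{in}_k,\mathrm{out}_k)\le(1+N\lambda)^{h(k)}S,\qquad k=1\colon N.$$

*Proof.* Give each external edge a new endpoint of its own. By the flow decomposition theorem [1, sect. 3.5], the weights are a nonnegative combination of simple directed paths and cycles in which the path coefficients sum to $S$. Let $M_t$ be $S$ plus the sum of the coefficients of the cycles of level at most $t$, so that $M_0=S$.

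A cycle of level exactly $t$ contains a vertex $k$ exposed in $\mathcal C_t$. One side of $k$ meets only paths and cycles of level less than $t$, each of which uses at most two edges at $k$. That side has weight at most $2M_{t-1}$, and so the other side has weight at most $2\lambda M_{t-1}$.

Every cycle of level $t$ through $k$ uses two edges on this other side. The coefficients of these cycles therefore sum to at most $\lambda M_{t-1}$. Summing over the exposed vertices gives $M_t\le(1+N\lambda)M_{t-1}$.

Finally, a path or cycle enters and leaves a vertex at most once, so $\mathrm{in}_k$ and $\mathrm{out}_k$ are at most $M_{h(k)}$. ∎

## 3. Rounding error analysis

From now on $z_e$, $\xi_k$, $\zeta_k$, $a_k$, and $b_k$ denote computed quantities. We write $\gamma_k=ku/(1-ku)$ and exclude overflow and underflow.

### 3.1. One transformation

Our only assumption on the individual steps is that

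$$b_k=G_ka_k+f_k,\qquad\|f_k\|\le\epsilon_k\|a_k\|.\tag{3.1}$$

We put $\epsilon=\max_k\epsilon_k$.

A hyperbolic rotation is applied in mixed form by the formulas

$$y_1=cx_1-sx_2,\qquad y_2=-(s/c)y_1+x_2/c.\tag{3.2}$$

It is shown in [4, sect. 4.2] that then $b_k=(G_k+\Delta G)a_k$ with $|\Delta G|\le\gamma_3|G_k|$. Thus $\epsilon_k=\sqrt2\gamma_3$, whatever the norm of the rotation.

Next, suppose that $\zeta_k$ differs from the exact image of $\xi_k$ by a vector $d$ with $\|d\|\le\theta\|(\xi_k,\zeta_k)\|$, where $\theta\le1/5$. Then

$$f_k=\begin{bmatrix}0\\d_-\end{bmatrix}-G_k\begin{bmatrix}d_+\\0\end{bmatrix},\qquad\|f_k\|\le\sqrt2\,\theta\,(2\|a_k\|+\|f_k\|),$$

so (3.1) holds with $\epsilon_k=4\theta$. This covers three cases:

- Givens and Householder transformations, with $\theta=O(u)$ [8, Chap. 19];
- a *correctly rounded* step, in which the exact image is rounded to nearest, with $\theta=u$;
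- a hyperbolic rotation $H$ applied directly, with $\theta=\gamma_2\|H\|$.

### 3.2. Acyclic patterns

When $\Gamma$ is acyclic, the $G_k$ can be multiplied together in an order compatible with $\Gamma$, which in general is not the order of computation. Gentleman's grouping of disjoint rotations [7] then applies.

**Theorem 3.1.** *Suppose that (3.1) holds, $\Gamma$ is acyclic, and no directed path has more than $L$ vertices. Then, with no restriction on the norms of the factors,*

$$\|b-Ga\|\le\big((1+\epsilon)^L-1\big)\|a\|.$$

*Proof.* Let the rank of a vertex be the number of vertices on a longest path ending there. Give the free ends of the entering and leaving external edges ranks $0$ and $L+1$, respectively. Let $v_t$ list the numbers on the edges from rank at most $t$ to rank greater than $t$, ordered so that $v_0=a$ and $v_L=b$.

Passing from $v_{t-1}$ to $v_t$ replaces $a_k$ by $b_k$ for each vertex of rank $t$. Hence

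$$v_t=P_tv_{t-1}+r_t,\qquad\|r_t\|\le\epsilon\|v_{t-1}\|,$$

where $P_t$ is orthogonal and independent of $x$. In an exact computation $r_t=0$ and $a$ is arbitrary, so $G=P_L\cdots P_1$. The bound follows by induction on $t$. ∎

### 3.3. General patterns

With cycles present, we use Lemma 2.2 twice. The first use bounds the computed quantities, and the second bounds the sensitivity of the result to each local error.

**Theorem 3.2.** *Suppose that (3.1) holds and that $\|Q_k\|\le\mu$ at every vertex lying on a cycle, where $\mu\ge1$. With $\Lambda=1+4N\mu^2$,*

$$\eta\le6\sum_{k=1}^N\epsilon_k\Lambda^{h(k)}\le6N\epsilon\,\Lambda^{\nu}.$$

*Proof.* Put $E=\sum_k\epsilon_k\Lambda^{h(k)}$. Since $\eta\le1$, we may assume that $E\le1/6$.

At a vertex on a cycle we have $\epsilon_k\Lambda\le1/6$, and so $\sqrt2\mu\epsilon_k\le1/3$. By (2.1) and (3.1), subtracting the positive part of $f_k$ from $\xi_k$ and its negative part from $\zeta_k$ gives an exact input–output pair. Therefore

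$$\|\zeta_k\|\le\mu\|\xi_k\|+\sqrt2\mu\|f_k\|\le\mu\|\xi_k\|+\tfrac13(\|\xi_k\|+\|\zeta_k\|),$$

whence $\|\zeta_k\|\le2\mu\|\xi_k\|$. Using $Q_k^{-1}$ we obtain $\|\xi_k\|\le2\mu\|\zeta_k\|$ in the same way.

Lemma 2.2 thus applies to the weights $z_e^2$ with $\lambda=4\mu^2$. Since $\mathrm{out}_k-\mathrm{in}_k\le3\epsilon_k\,\mathrm{in}_k$, it gives $S\le\|a\|^2+3ES$. Hence $S\le2\|a\|^2$ and

$$\|a_k\|\le\sqrt2\,\Lambda^{h(k)/2}\|a\|.\tag{3.3}$$

Now let $b'$ be any unit vector and put $a'=G^Tb'$. By (2.1) there is an exact computation, with the same factors, whose external edges hold $a'$ and $b'$. Denote its quantities by primes. Lemma 2.2 applies to it with $S=1$, giving

$$\|b_k'\|\le\Lambda^{h(k)/2}.\tag{3.4}$$

Each internal edge leaves one vertex and enters another. Consequently

$$b'^T(b-Ga)=b'^Tb-a'^Ta=\sum_k\big(b_k'^Tb_k-a_k'^Ta_k\big)=\sum_kb_k'^Tf_k.$$

By (3.1), (3.3), and (3.4), the last sum is at most $\sqrt2E\|a\|$. Maximizing over $b'$ and using (2.2) gives $\eta\le E$. ∎

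For a fixed pattern the bound is $O(u\mu^{2\nu})$ with the mixed form (3.2), and $O(u\mu^{2\nu+1})$ with direct application. The theorem also shows where extra precision is sufficient. To obtain $\eta=O(u)$, it is enough to perform step $k$, and store the numbers it involves, with unit roundoff $u\mu^{-2h(k)}$.

### 3.4. Attainability

We now show that the exponent $2\nu$ is correct for every pattern. The errors in the following theorem are those of actual rounding to nearest.

**Theorem 3.3.** *For each pattern of depth $\nu\ge1$ there are positive constants $c_0$, $\mu_0$, and $u_0$ with the following property. For every $\mu\ge\mu_0$, and every binary arithmetic with unit roundoff $u\le u_0$ and unbounded exponent range, there exist a floating point vector $x$ and real factors with the given pattern and $\|Q_k\|\le\mu$ such that correctly rounded steps give*

$$\eta\ge\frac{|x^TJx-\widehat y^TJ\widehat y|}{2\|(x,\widehat y)\|^2}\ge c_0\min(1,u\mu^{2\nu}).$$

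*The factors with $|\mathcal I_k|=2$ can be taken to be Givens or hyperbolic rotations.*

*Proof.* We construct a flow that is very large on one cycle, realize it approximately by a computation, and arrange for a rounding error on that cycle to survive.

Let $K$ be two more than the number of cycles, and set

$$\delta_0=\frac1{13(N+6)K},\qquad T=\left\lfloor\min\left(\frac{\mu^2}{4mK},\Big(\frac{\delta_0}u\Big)^{1/\nu}\right)\right\rfloor,\qquad\delta=uT^\nu\le\delta_0.$$

Choose $\mu_0$ and $u_0\le1/16$ so that $T\ge12mNK$.

*The flow.* Fix a cycle $C^*$ of level $\nu$. Give each positive edge weight $3/2$ and each negative edge weight $1$. Add $T^\nu$ along $C^*$, and add $T^{\min(\ell(C),\nu-1)}$ along every other cycle $C$.

The resulting weights $w_e$ are conserved at every vertex. Equivalently, at each vertex the sum of $J_{ii}w_e$ over its wires $i$ is the same on the two sides. Moreover,

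$$T^{\min(h(e),\nu-1)}\le w_e\le KT^{h(e)},$$

with $w_e\ge T^\nu+1$ on $C^*$ and $w_e\le KT^{\nu-1}$ off $C^*$. By (2.3), the weights of the two sides of any vertex are within a factor $mKT$ of each other.

*The computation.* Let $x_i$ be the rounded value of $\sqrt{w_e}$, where $e$ is the first edge of wire $i$. We choose the factors in turn by prescribing their exact outputs. If the edge before step $k$ on a given wire holds a number with square $w_e+d$, we prescribe $\sqrt{w_{e'}+d}$ for the edge $e'$ after it. This preserves the $J$-form.

We modify this rule at one step. Let $k^*$ be the last vertex having an edge of $C^*$ after it, and let $i$ be the wire of such an edge. If $C^*$ has a second edge after $k^*$, let $j$ be its wire. Otherwise let $j$ be any other index in $\mathcal I_{k^*}$. At step $k^*$, add $\tau$ to the prescribed square on wire $i$ and $-J_{ii}J_{jj}\tau$ to that on wire $j$. Here $\tau\in(0,15K\delta)$ will be chosen below. The $J$-form is still preserved.

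As long as the deviations $d$ are below $1/4$ in modulus, all squares lie in $[3w_e/4,5w_e/4]$. A rounding then changes a square by at most $3uw_e$. This is at most $3K\delta$ in general, and at most $3K\delta/T$ off $C^*$. By induction, every deviation, before or after rounding, is at most

$$3(N+1)K\delta+15K\delta=3(N+6)K\delta<1/4.$$

We check that suitable factors exist. Let $\xi$ be the input of a step and $\omega$ its prescribed output. If the step is not hyperbolic then $\|\xi\|=\|\omega\|$, and an orthogonal factor will do. Otherwise, put

$$\rho=\frac{\|\omega_+\|+\|\omega_-\|}{\|\xi_+\|+\|\xi_-\|}.$$

The hyperbolic rotation that multiplies the sum of two coordinates by $\rho$ and their difference by $1/\rho$ maps $(\|\xi_+\|,\|\xi_-\|)$ to $(\|\omega_+\|,\|\omega_-\|)$, because the $J$-forms agree. Composing it with orthogonal transformations of the positive and negative parts gives a factor that maps $\xi$ to $\omega$. Its squared norm is

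$$\max(\rho^2,\rho^{-2})\le2\cdot\tfrac53\,mKT\le\mu^2.$$

*The choice of $\tau$.* Let $\sigma$ be the midpoint of two consecutive positive floating point numbers. Their spacing lies between $u\sigma$ and $2u\sigma$, so the square of the rounded value jumps by more than $2u\sigma^2$ at $\sigma$.

Let $\sigma'$ be the next midpoint, and put $g(\sigma)=\sigma'^2-\sigma^2$. The gap $\sigma'-\sigma$ is nondecreasing in $\sigma$ and is at most $u(\sigma+\sigma')$. Hence $g$ is strictly increasing and $g(\sigma)\le5u\sigma^2$.

Let $\omega_i(\tau)$ and $\omega_j(\tau)$ be the two modified outputs, and let $\phi(\tau)$ be the $J$-form of the whole stored vector after step $k^*$. The earlier steps do not depend on $\tau$. Thus $\phi$ is a constant plus the signed rounding errors in $\omega_i^2$ and $\omega_j^2$.

We have $T^\nu\le\omega_i^2\le5KT^\nu/4$, so $g\le7K\delta$ at the relevant midpoints. As $\tau$ ranges over $(0,15K\delta)$, therefore, $\omega_i$ crosses at least two midpoints. At each crossing its rounded square jumps by more than $2\delta$. There are two cases.

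1. The output edge on wire $j$ is off $C^*$. Its rounding error contributes at most $3K\delta/T\le\delta/2$ in modulus, so $\phi$ takes two values at least $\delta$ apart.

2. Both output edges are on $C^*$. They have opposite signs, so $\omega_i^2-\omega_j^2$ is independent of $\tau$. It is nonzero, since the two weights differ by half an odd integer and the deviations are below $1/4$. Suppose that $\omega_i$ and $\omega_j$ crossed midpoints at exactly the same values of $\tau$. For two consecutive such values we would have
$$g(\omega_i(\tau_1))=\tau_2-\tau_1=g(\omega_j(\tau_1)),$$
and hence $\omega_i(\tau_1)=\omega_j(\tau_1)$, a contradiction. So at some $\tau$ exactly one of them crosses a midpoint, and $\phi$ jumps by more than $2\delta$.

In either case we can choose $\tau$ with $|\phi(\tau)-x^TJx|\ge\delta/2$.

All later outputs are off $C^*$. Together their roundings change the $J$-form by at most $3mNK\delta/T\le\delta/4$. Thus $|\widehat y^TJ\widehat y-x^TJx|\ge\delta/4$.

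External edges lie on no cycle, so $\|(x,\widehat y)\|^2\le4m$, and the ratio in the theorem is at least $\delta/(32m)$. Finally,

$$\delta\ge2^{-\nu}\min\big(\delta_0,\ (4mK)^{-\nu}u\mu^{2\nu}\big).\qquad∎$$

The lower bound in (2.2) does not involve $Q$. The error in Theorem 3.3 therefore cannot be explained away by replacing $Q$ with some other $J$-orthogonal matrix.

Theorems 3.2 and 3.3 establish (1.3). Letting $\mu\to\infty$ in Theorem 3.3 and using Theorem 3.1, we obtain the characterization that we sought.

**Corollary 3.4.** *A pattern is stable if and only if its graph is acyclic.*

## 4. Hyperbolic QR factorization

Let

$$A=\begin{bmatrix}A_1\\A_2\end{bmatrix},\qquad A_1\in\mathbb R^{p\times n},\quad A_2\in\mathbb R^{q\times n},\qquad A^TJA\text{ positive definite}.\tag{4.1}$$

Hyperbolic QR factorization reduces $A$ to a triangular $R$ with $R^TR=A^TJA$. One order of elimination is analyzed in [4]. We consider all fill-free orders of plane rotations, and find that those guaranteed to exist are automatically stable.

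Give each row a *front*, initially $1$; the entries to the left of the front are zero. A step takes a *pivot* row and a *target* row with the same front $j\le n$. It rotates them to annihilate the target's entry in column $j$, and advances the target's front to $j+1$. If that entry is already zero, the rotation is the identity. Otherwise a hyperbolic step *breaks down* unless the pivot entry is larger in modulus than the target entry.

An *elimination order* is a fixed list of such steps after which $n$ positive rows have fronts $1,\dots,n$ and all other rows have front $n+1$. It is *safe* if, in exact arithmetic, it does not break down for any $A$ satisfying (4.1).

Let $\pi_l$ be the current number of positive rows with front at most $l$. For $l\le n$ this number never increases and ends at $l$, so $\pi_l\ge l$ throughout.

**Theorem 4.1.** *An elimination order is safe if and only if every hyperbolic step has a positive pivot row and is taken when $\pi_j=j$, where $j$ is its column. Every safe order is acyclic.*

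*Proof.* Suppose that a step satisfies the condition. For the current matrix $B$, choose $v\ne0$ supported in positions $1\colon j$ and annihilated by the other $j-1$ positive rows with front at most $j$. With pivot row $i$ and target row $k$,

$$0<v^TB^TJBv\le(b_{ij}^2-b_{kj}^2)v_j^2,$$

so the rotation exists.

Conversely, suppose that a hyperbolic step violates the condition. Sort the positive rows by their fronts just before that step. If the pivot row is positive, place it last among those with front $j$. Let $B$ have $e_l^T$ in the $l$th sorted row, for $l=1\colon n$, and zeros elsewhere. Since $\pi_l\ge l$, this matrix is consistent with the fronts, and $B^TJB=I$.

The pivot entry of $B$ is zero, because its row is either negative or in position $\pi_j>j$. Add a small positive number to the target entry, preserving (4.1). On this input all earlier rotations are the identity, and the given step breaks down.

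Now consider a safe order and a hyperbolic step with pivot row $i$ and column $j$. At that time $\pi_j=j$ and $\pi_{j-1}=j-1$, and these values cannot fall further. Row $i$ therefore remains the only positive row with front $j$. It takes part in no later Givens rotation, and all its hyperbolic steps are in column $j$.

It follows that a directed path from a Givens rotation on positive rows meets only earlier such rotations. These vertices thus lie on no cycle. Among the remaining vertices, the column is constant along positive edges and nondecreasing along negative ones. It increases strictly along the negative edge leaving a hyperbolic step. A cycle would leave its earliest vertex along just such an edge, which is impossible. ∎

To apply Theorem 3.1 we need (3.1) in every column, with the same exact rotation for all columns and with the annihilated entry stored as zero. For Givens rotations this is standard [8, sect. 19.6]. For a hyperbolic rotation with pivot $x_1$ and target $x_2$, compute

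$$t=fl(x_2/x_1),\qquad c=fl\big(1/\sqrt{1-t^2}\big),\qquad s=fl(ct).$$

Then $c^{-2}=1-t^2+O(u)$ and $s/c=t(1+O(u))$. Hence

$$\widetilde G=\begin{bmatrix}1/c&s/c\\-s/c&1/c\end{bmatrix}$$

is $1+O(u)$ times a Givens rotation with nonzero cosine, and that rotation is the exchange of an exact hyperbolic rotation. The formulas (3.2) give $b_k=(\widetilde G+\Delta G)a_k$ with $|\Delta G|\le\gamma_3|\widetilde G|$, so (3.1) holds with $\epsilon_k=O(u)$.

In column $j$ we store $fl(x_1/c)$ and $0$. Substitution shows that $\|b_k-\widetilde Ga_k\|=O(u)|x_1|$, while $\|a_k\|=(1+O(u))|x_1|$, so (3.1) holds there too. This choice matters: forming the pivot as $cx_1-sx_2$ can introduce an error of order $uc|x_1|$.

**Corollary 4.2.** *Suppose that a safe order, implemented in this way, runs to completion in floating point arithmetic. Let $L$ be as in Theorem 3.1, and assume that $\gamma=(1+\epsilon)^L-1<1$. Then the computed factor satisfies*

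$$\widehat R^T\widehat R=(A_1+\Delta A_1)^T(A_1+\Delta A_1)-A_2^TA_2,\qquad\|\Delta A_1e_j\|\le\frac{\sqrt2\,\gamma}{1-\gamma}\|A_1e_j\|,\quad j=1\colon n.$$

*Proof.* Let $W$ consist of the final positive rows stacked above $A_2$, so that $W^TW=\widehat R^T\widehat R+A_2^TA_2$. Applying Theorem 3.1 to each column gives

$$GW=\begin{bmatrix}A_1-F_1\\-F_2\end{bmatrix},\qquad\left\|\begin{bmatrix}F_1\\F_2\end{bmatrix}e_j\right\|\le\gamma\|We_j\|\le\frac\gamma{1-\gamma}\|A_1e_j\|.$$

We remove $F_2$ by the device of Björck and Paige [2]. Take a thin QR factorization $GW=\left[\begin{smallmatrix}P_1\\P_2\end{smallmatrix}\right]Z$ and a polar decomposition $P_1=VD$, where $V^TV=I$ and $D$ is positive semidefinite. Since $I-D=(I+D)^{-1}P_2^TP_2$,

$$VZ=A_1-F_1-V(I+D)^{-1}P_2^TF_2=:A_1+\Delta A_1.$$

The matrix multiplying $F_2$ has norm at most $1$, and $(VZ)^TVZ=W^TW$. ∎

The backward error result for the factorization in [4, sect. 4.3] requires $\kappa_2(A_1)u$ to be of order $1$. Corollary 4.2 needs no such condition and covers every safe order. It concerns the factor $R$ only, and we make no claim about the solution of the indefinite least squares problem.

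## 5. Random products

Products of random hyperbolic rotations are used to generate test problems in [4, sect. 5]. We now ask how long such a product can be while its pattern remains stable.

Let the planes of $N$ hyperbolic rotations be independent and uniform among the $pq$ possibilities. The probability that they are nonoverlapping is at most $\exp(-N(N-1)/(2p))$, which tends to zero once $N\gg\sqrt p$. Stability persists much longer.

**Theorem 5.1.** *Let $p,q\to\infty$ with $N/\sqrt{pq}\to\alpha\in[0,\infty)$. If $\alpha<\pi/2$, then*

$$\Pr(\nu=0)\to\cos\alpha,\qquad\Pr(\nu=1)\to1-\cos\alpha.$$

*If $\alpha\ge\pi/2$, then $\Pr(\nu=0)\to0$.*

*Proof.* Define a *zigzag of order $r$* to be a cyclic sequence of distinct steps

$$k_1<k_2>k_3<\cdots<k_{2r}>k_1,$$

in which $k_{2l-1}$ and $k_{2l}$ share their negative index, and $k_{2l}$ and $k_{2l+1}$ share their positive index. Sequences that differ by an even cyclic shift are identified.

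The turns of a cycle of $\Gamma$ form a zigzag, which determines the cycle. Conversely, a zigzag gives a closed directed walk. So $\nu=0$ if and only if there is no zigzag.

Let $Z_r$ count the zigzags of order $r$. Let $v_r$ be the probability that $2r$ independent uniform variables on $[0,1]$ satisfy the displayed inequalities. The required coincidences of indices have probability $(pq)^{-r}$, so

$$\mathbb EZ_r=\frac{N(N-1)\cdots(N-2r+1)}{r\,(pq)^r}\,v_r\ \to\ \beta_r:=\frac{\alpha^{2r}v_r}r.\tag{5.1}$$

Integrating out the variables in odd positions shows that $v_r$ is the trace of the $r$th power of the integral operator with kernel $\min(s,t)$ on $[0,1]$. The eigenvalues of this operator are $((l-\frac12)\pi)^{-2}$, $l\ge1$. For $\alpha<\pi/2$, the product formula for the cosine gives

$$\sum_{r\ge1}\beta_r=-\log\prod_{l\ge1}\left(1-\frac{\alpha^2}{(l-\frac12)^2\pi^2}\right)=-\log\cos\alpha.\tag{5.2}$$

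For $\alpha\ge\pi/2$ the series diverges.

To pass from expectations to probabilities, regard the steps as the edges of a bipartite multigraph on the positive and negative indices. A zigzag is a closed trail in this multigraph. Call a subgraph *crowded* if all its degrees are at least $2$ and one is at least $3$.

If a crowded subgraph has $d$ edges, $n_+$ positive vertices, and $n_-$ negative vertices, then $n_\pm\le d/2$, with at least one inequality strict. For fixed $d$ and $n_\pm$, the expected number of such subgraphs is

$$O\big(N^dp^{\,n_+-d}q^{\,n_--d}\big)=O\big(p^{\,n_+-d/2}q^{\,n_--d/2}\big)=o(1).\tag{5.3}$$

Two distinct zigzags that share an index have a crowded union. Otherwise both would traverse the same simple cycle of the multigraph. But such a cycle supports at most one zigzag, because its earliest step must be followed by the neighbor sharing its negative index.

Fix $r_0$ and consider the factorial moments of $Z_1+\cdots+Z_{r_0}$. Tuples of zigzags with disjoint sets of steps are independent events, and in the limit they contribute the corresponding power of $\beta_1+\cdots+\beta_{r_0}$. By (5.3), all other tuples contribute $o(1)$. Convergence of the factorial moments implies convergence to the Poisson distribution [10, sect. 6.1], and hence

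$$\Pr(Z_1+\cdots+Z_{r_0}=0)\to\exp(-\beta_1-\cdots-\beta_{r_0}).$$

For $\alpha\ge\pi/2$, letting $r_0\to\infty$ completes the proof. For $\alpha<\pi/2$, fix $\alpha'\in(\alpha,\pi/2)$. By (5.1), for large $p$ and $q$,

$$\sum_{r>r_0}\mathbb EZ_r\le\sum_{r>r_0}\frac{\alpha'^{\,2r}v_r}r,$$

and the right-hand side tends to zero as $r_0\to\infty$. Together with (5.2), this gives $\Pr(\nu=0)\to\cos\alpha$.

Finally, for $\alpha<\pi/2$, suppose that two distinct cycles of $\Gamma$ share a vertex $k$. Each of their zigzags contains an index of step $k$. Either the zigzags share an index, or step $k$ joins them. In both cases we obtain a crowded subgraph. By (5.3) and the tail bound just given, this event has probability tending to zero. When the cycles of $\Gamma$ are vertex disjoint, the earliest vertex of each is exposed, and so $\nu\le1$. ∎

All these results concern the worst case over factors with a given pattern, applied one at a time. Particular factors may do better than (1.3), and we have not optimized the dependence of the constants on the pattern. The distribution of $\nu$ for random products with $\alpha\ge\pi/2$ remains to be determined.
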